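\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\CC}{\operatorname{CCdim}}
\newcommand{\labs}{\ell_{\mathrm{abs}}}
\newcommand{\lset}{\ell_{\mathrm{set}}}

\title{Two Outputs Suffice for Abstention:\\ Quantifying Convex Calibration Dimension Through Prediction Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers that may abstain, or answer with a set of labels, are usually trained with a convex surrogate loss. The least number of real outputs for which such training is consistent is the convex calibration dimension. For $K$ labels and abstention cost $\alpha$, the best upper bounds known to us are $\lceil\log_2K\rceil$ for $\alpha\le 1/2$ and $K-1$ for larger costs. We show that the dimension stays bounded as $K$ grows. It is exactly $2$ for every $\alpha\le1/2$ and $K\ge3$. It is exactly $\min\{2\lfloor 1/(1-\alpha)\rfloor,K-1\}$ whenever $1/(1-\alpha)$ is not an integer. At the remaining costs we determine it to within two. The same values hold for size-penalized prediction sets. Our surrogate reads the size of a prediction set as an uncertainty on the probability scale, with certified bounds, and the matching lower bound is topological. We also prove that the embedding dimension at $\alpha=1/2$ is exactly $\lceil\log_2K\rceil$, so embedding dimension and calibration dimension can be arbitrarily far apart.
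\end{abstract}

\section{Introduction}
When a wrong prediction is expensive, a classifier should be able to withhold its answer. Consider a model that assigns a patient record to one of a thousand diagnoses. If one diagnosis is likely enough, the model should name it. Otherwise it should refer the case to a specialist, perhaps with a short list of candidates. The usual way to learn this behavior is to estimate all one thousand probabilities, although the decision depends on only the largest few.

It is therefore natural to ask how many numbers the model has to output. Ramaswamy and Agarwal~\cite{ra} formalized this question for convex training losses as the \emph{convex calibration dimension}. Without abstention, $K$ labels require $K-1$ outputs. Ramaswamy, Tewari and Agarwal~\cite{rta} found that $\lceil\log_2K\rceil$ outputs suffice if abstaining costs at most half as much as an error. Their surrogate became the standard example of dimension reduction in this theory. It left open whether the logarithm is necessary, even among the polyhedral embeddings of Finocchiaro, Frongillo and Waggoner~\cite{ffw19,ffw20}. It also left open what happens at higher costs.

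Our approach has a parallel in conformal prediction. Karimi and Samavi~\cite{ks} turn the size of a prediction set into an uncertainty between $0$ and $1$. They separate the event that the set covers the true label from the event that it misses, charge for size and for missing, and bound the resulting number from both sides. They use this number to evaluate a trained model. Similar accounting appears in our training loss. The model outputs the center and the radius of a set of labels, and pays for the radius and for missing. With a suitable price, the optimal radius equals the probability that the center is wrong. In the diagnostic example, two outputs then give the candidate diagnosis and its uncertainty, however many diagnoses there are.

We make two contributions. (1) We determine the convex calibration dimension of abstention and of size-penalized set prediction. The answer is exact at every cost other than $2/3,3/4,4/5,\dots$, where a gap of at most two remains. (2) We prove that the logarithmic surrogate of~\cite{rta} is optimal among embeddings at cost $1/2$. At every smaller cost, embeddings still need logarithmic dimension, although a two-dimensional polyhedral surrogate is calibrated.

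\section{Background on Calibrated Surrogates}
Let $\Y=\{1,\dots,K\}$ with $K\ge2$. A target loss $\ell(r,z)$ is the cost of giving a report $r$, from a finite set, when the true label is $z$. Fix $\alpha\in(0,1)$ and write $\lambda=1-\alpha$ throughout. The \emph{abstain loss} has reports $\Y\cup\{\bot\}$, and the \emph{set loss} has reports $C\subseteq\Y$:
\begin{equation}
\labs(y,z)=\one\{y\ne z\},\qquad \labs(\bot,z)=\alpha,\qquad
\lset(C,z)=\lambda|C|+\one\{z\notin C\}.
\end{equation}
For a distribution $p$ on $\Y$, let $\ell(r,p)=\sum_zp_z\ell(r,z)$ and $\Reg_\ell(r,p)=\ell(r,p)-\inf_{r'}\ell(r',p)$. We use the same notation for surrogate losses, and we write $x_+=\max\{x,0\}$.

Under $\labs$, it is optimal to name a most likely label if its probability exceeds $\lambda$, and to abstain otherwise~\cite{chow}. Under $\lset$,
\begin{equation}\label{setreg}
\Reg_{\lset}(C,p)=\sum_{y\in C}(\lambda-p_y)_++\sum_{y\notin C}(p_y-\lambda)_+ ,
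\end{equation}
so $\{y:p_y>\lambda\}$ is optimal. Such threshold sets give the best trade-off between expected size and coverage~\cite{ha,slw}. If we identify $y$ with $\{y\}$ and $\bot$ with $\emptyset$, then $\lset=\labs+\lambda$ on sets of size at most one.

Learning with a convex surrogate of dimension $d$ has three steps:
\begin{enumerate}
\item Choose a nonempty convex set $\mathcal U\subseteq\R^d$ and a loss $L:\mathcal U\times\Y\to[0,\infty)$ that is convex in its first argument.
\item Fit a model with outputs in $\mathcal U$ by minimizing $L$.
\item Convert an output $u$ into a report $\psi(u)$. The map $\psi$ is called the link.
\end{enumerate}
The pair $(L,\psi)$ is \emph{calibrated} for $\ell$ if, for every $p$,
\begin{equation}\label{cal}
\inf\{\Reg_L(u,p):\ \Reg_\ell(\psi(u),p)>0\}>0 .
\end{equation}
This is the standard condition for statistical consistency. The least $d$ that admits a calibrated pair is $\CC(\ell)$. Estimating all but one of the class probabilities shows that $\CC(\ell)\le K-1$ for every $\ell$~\cite{ra}.

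A surrogate on $\R^d$ is \emph{polyhedral} if each $L(\cdot,z)$ is a maximum of finitely many affine functions. It \emph{embeds} $\ell$ if there is an injective map $\varphi$ from reports to $\R^d$ such that $L(\varphi(r),z)=\ell(r,z)$, and $\varphi(r)$ minimizes $L(\cdot,p)$ exactly when $r$ minimizes $\ell(\cdot,p)$. The \emph{embedding dimension} of $\ell$ is the least dimension of a polyhedral surrogate that embeds it~\cite{ffw20}.

Our lower bound uses one result from topology.

\begin{theorem}[Topological Radon Theorem~\cite{bb}]\label{radon}
Let $\Delta$ be the simplex of distributions on $d+2$ labels. For every continuous $F:\Delta\to\R^d$, there are $p,p'\in\Delta$ with disjoint supports such that $F(p)=F(p')$.
\end{theorem}
\noindent A textbook proof is given in~\cite{mat}.

\section{Related Work}
Ramaswamy, Tewari and Agarwal~\cite{rta} gave three calibrated surrogates for $\labs$ with $\alpha\le1/2$. Two have dimension $K$. The third encodes the labels in binary and has dimension $\lceil\log_2K\rceil$. Surrogates that cover all costs, such as that of Mozannar and Sontag~\cite{ms}, have dimension linear in $K$. Nueve et al.~\cite{nueve} reduce the dimension for ordinary classification by requiring calibration only on low-noise distributions. We require it on all distributions.

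Finocchiaro, Frongillo and Waggoner~\cite{ffw19} showed that polyhedral embeddings always admit calibrated links, and that the binary-encoded surrogate is an embedding at $\alpha=1/2$. In~\cite{ffw20} they proved that two dimensions do not suffice for such an embedding when $K\ge5$. That work left open the embedding dimension for general $K$ and its relation to $\CC$. The general lower bounds on $\CC$ in~\cite{ra,ffw21} are based on the geometry around one distribution. Ours compares distributions with disjoint supports.

Several ingredients below are borrowed. The quantile loss is due to Koenker and Bassett~\cite{kb}, and it is folklore that a frequent item must occur among evenly spaced quantiles. Learning the radius of a tube through a price on its width is the idea of $\nu$-support vector regression~\cite{nu}. The count of two dimensions per likely label parallels the one for neighborly polytopes and sparse nonnegative recovery~\cite{dt}. Chornomaz, Moran and Waknine~\cite{cmw} use Borsuk--Ulam arguments to bound the dimension of convex reductions in terms of VC dimension. The volume argument in Theorem~\ref{embed} adapts the bound of Danzer and Gr\"unbaum~\cite{dg} on antipodal sets.

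Reading set size as a scaled uncertainty, by separating coverage from miscoverage, also appears in~\cite{ks}, whose charge for size and for missing motivates our set loss. Our proofs do not use the theorem of that paper. Chau et al.~\cite{chau} and Zhang and Bates~\cite{zb} study further what conformal set size says about uncertainty and information.

\section{Dimension Quantification Through Prediction Sets}
Place the labels $1,\dots,K$ on the real line. A pair $(t,s)$ describes the prediction set $\{z:|z-t|\le s\}$. Our model outputs $k$ such pairs, $u=(t_j,s_j)_{j\le k}\in\R^{2k}$, where
\begin{equation}
k=\lfloor1/\lambda\rfloor,\qquad \tau_j=\frac{j}{k+1},\qquad
\varepsilon=\frac14\Big(\lambda-\frac1{k+1}\Big)>0 .
\end{equation}
Let $\rho_j(x)=\max\{\tau_jx,(\tau_j-1)x\}$ be the quantile loss at level $\tau_j$. For a size price $c(s)$, equal to either $s^2/2$ or $\alpha s$, define
\begin{equation}\label{sur}
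L(u,z)=\sum_{j=1}^k\Big(\rho_j(z-t_j)+\varepsilon\big[\,c(s_j)+(|z-t_j|-s_j)_+\big]\Big).
\end{equation}
The first term places the center. The bracket charges for size, and charges further if the set misses $z$. For both prices, $L$ is convex and nonnegative, and its formula does not involve $K$. The next theorem shows that the radius measures uncertainty.

\begin{theorem}[Set Size as Certified Uncertainty]\label{cert}
Let $c(s)=s^2/2$, and for $y\in\Y$ put
\[
\widehat p_y(u)=\max_{j\le k}\Big(\min\{1,1-s_j\}-2\sqrt{|t_j-y|}\Big).
\]
For every $u$ and $p$, with $R=\Reg_L(u,p)$:
\begin{itemize}
\item for every label $y$,
\begin{equation}\label{up}
\widehat p_y(u)\le p_y+\sqrt{2R/\varepsilon}\,;
\end{equation}
\item and if $p_y\ge\lambda$, then also
\begin{equation}\label{low}
\widehat p_y(u)\ge p_y-\sqrt{6R/\varepsilon}\,.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Let $Z\sim p$, and define
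\[
Q_j(t)=\E\rho_j(Z-t),\qquad G(t,s)=c(s)+\E(|Z-t|-s)_+ .
\]
The function $G$ is $1$-Lipschitz in $t$. The $k$ blocks of~\eqref{sur} have separate variables, so $R=\sum_jR_j$, where $R_j\ge0$ is the excess of $Q_j(t_j)+\varepsilon G(t_j,s_j)$ over its infimum. We first prove three inequalities that hold for both prices.

Changing only the radius of block $j$ gives
\begin{equation}\label{any}
R_j/\varepsilon\ge G(t_j,s_j)-G(t_j,s')\qquad\text{for all }s'.
\end{equation}

Next suppose $p_y\ge\lambda$. The interval $[\Pr(Z<y)+2\varepsilon,\ \Pr(Z\le y)-2\varepsilon]$ lies in $(0,1)$ and has length at least $1/(k+1)$. It therefore contains some $\tau_j$ with $1\le j\le k$. We say that this block is \emph{anchored} at $y$. The left and right derivatives of $Q_j$ at $y$ are $\Pr(Z<y)-\tau_j\le-2\varepsilon$ and $\Pr(Z\le y)-\tau_j\ge2\varepsilon$. Hence $Q_j(t)-Q_j(y)\ge2\varepsilon|t-y|$, and no block is anchored at two labels. Comparing $(t_j,s_j)$ with $(y,s')$ and using the Lipschitz property, we obtain for an anchored block
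\begin{equation}\label{anch}
R_j/\varepsilon\ge|t_j-y|+G(y,s_j)-G(y,s')\qquad\text{for all }s'.
\end{equation}

Finally, for any label $y$, split the expectation in $G(y,s)$ according to whether $\{y\}$ covers $Z$. If $Z=y$, the integrand is nonnegative, and it is zero for $s\ge0$. If $Z\ne y$, it is at least $|Z-y|-s$, with equality for $s\le1$. Thus
\begin{equation}\label{split}
G(y,s)\ge\E|Z-y|+c(s)-(1-p_y)s,\qquad\text{with equality for }s\in[0,1].
\end{equation}

Now take $c(s)=s^2/2$. By~\eqref{split}, $G(y,s)-G(y,1-p_y)\ge\frac12(1-s-p_y)^2$. Fix $j$ and $y$, and write $e=|1-s_j-p_y|$ and $b=|t_j-y|$. Inequality~\eqref{any} with $s'=1-p_y$, together with the Lipschitz property, gives $R/\varepsilon\ge e^2/2-2b$. Therefore $e\le\sqrt{2R/\varepsilon}+2\sqrt b$. This holds for every $j$, which proves~\eqref{up}.

If block $j$ is anchored at $y$, then~\eqref{anch} gives $R/\varepsilon\ge b+e^2/2$. By the Cauchy--Schwarz inequality, $e+2\sqrt b\le\sqrt{6R/\varepsilon}$. Since $\widehat p_y\ge p_y-e-2\sqrt b$, this proves~\eqref{low}.
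\end{proof}

We can now state the main result.

\begin{theorem}[Calibration Dimension of Abstention and Set Prediction]\label{main}
Let $\ell$ be $\labs$ or $\lset$. Then:
\begin{itemize}
\item if $1/\lambda$ is not an integer,
\begin{equation}
\CC(\ell)=\min\{2\lfloor1/\lambda\rfloor,\ K-1\}\,;
\end{equation}
\item if $\lambda=1/2$,
\begin{equation}
\CC(\ell)=\min\{2,\ K-1\}\,;
\end{equation}
\item and if $1/\lambda$ is an integer $m\ge3$,
\begin{equation}
\min\{2m-2,\ K-1\}\le\CC(\ell)\le\min\{2m,\ K-1\}\,.
\end{equation}
\end{itemize}
In particular, $\CC(\ell)=2$ for all $\alpha\le1/2$ and $K\ge3$.
\end{theorem}

\begin{proof}
Since $\CC(\ell)\le K-1$, it suffices to prove three bounds: $\CC(\ell)\le2\lfloor1/\lambda\rfloor$; $\CC(\ell)\ge\min\{2\lceil1/\lambda\rceil-2,K-1\}$; and $\CC(\ell)\le2$ when $\lambda=1/2$ and $K\ge3$.

\medskip\noindent\emph{Step 1: the general upper bound.}
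Use the surrogate of Theorem~\ref{cert}. For $\labs$, put $p_\bot=\widehat p_\bot=\lambda$, so that $\labs(r,p)=1-p_r$ for every report $r$. Let $\psi(u)$ be a report that maximizes $\widehat p_r$. Every report satisfies~\eqref{up}. An optimal report has $p_r\ge\lambda$, so it also satisfies~\eqref{low}. As $\sqrt2+\sqrt6<4$,
\begin{equation}\label{regabs}
\Reg_{\labs}(\psi(u),p)\le4\sqrt{R/\varepsilon}.
\end{equation}
For $\lset$, let $\psi(u)=\{y:\widehat p_y>\lambda\}$. Each member is within $1/4$ of some $t_j$, so this set has at most $k$ members. Also, at most $k$ labels have $p_y>\lambda$. Applying~\eqref{up} to the first sum in~\eqref{setreg} and~\eqref{low} to the second gives
\begin{equation}\label{regset}
\Reg_{\lset}(\psi(u),p)\le4k\sqrt{R/\varepsilon}.
\end{equation}
There are finitely many reports, so both bounds imply~\eqref{cal}.

\medskip\noindent\emph{Step 2: the lower bound.}
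Let $h=\lceil1/\lambda\rceil-1$, so that $h\ge1$ and $1/h>\lambda$. Suppose that $(L,\psi)$ is any calibrated pair of dimension $d<\min\{2h,K-1\}$. Let $\Delta$ be the simplex on the first $d+2\le K$ labels, and put $L^*(p)=\inf_uL(u,p)$. We do not assume that this infimum is attained.

If $p^n\to p$ in $\Delta$, there are $\theta_n\to1$ with $p^n\ge\theta_np$ in every coordinate. Since $L\ge0$,
\begin{equation}\label{theta}
L(u,p^n)\ge\theta_nL(u,p)\qquad\text{for all }u.
\end{equation}
Hence $L^*$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous, so it is continuous.

For each $n\ge1$, the sets $O_u=\{p\in\Delta:\Reg_L(u,p)<1/n\}$ are therefore an open cover of $\Delta$. Choose a finite subcover $(O_{u_i})$ and a subordinate partition of unity $(\phi_i)$. The map $F_n(p)=\sum_i\phi_i(p)u_i$ is continuous and takes values in $\mathcal U$. By convexity, $\Reg_L(F_n(p),p)<1/n$ for all $p\in\Delta$.

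Theorem~\ref{radon} gives $p^n$ and $\tilde p^n$ with disjoint supports and a common image $u^n$ under $F_n$. Pass to a subsequence along which $p^n\to p$ and $\tilde p^n\to\tilde p$. The limits have disjoint supports, because $p^n_y\tilde p^n_y=0$ for every $y$. By~\eqref{theta},
\[
L(u^n,p)\le\frac{L^*(p^n)+1/n}{\theta_n}\longrightarrow L^*(p),
\]
and the same holds for $\tilde p$. By calibration, the report $\psi(u^n)$ is optimal for both $p$ and $\tilde p$ when $n$ is large.

Since $d+2\le2h+1$, one of the two supports, say that of $p$, has at most $h$ labels. Some label $y$ then has $p_y\ge1/h>\lambda$ and $\tilde p_y=0$. Under $\lset$, every optimal set for $p$ contains $y$, and no optimal set for $\tilde p$ does. Under $\labs$, every optimal report for $p$ is a label in the support of $p$, and this label has loss $1>\alpha$ under $\tilde p$. Both cases are contradictions.

\medskip\noindent\emph{Step 3: two dimensions at $\lambda=1/2$.}
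A single median has no margin at this cost, so we use a different surrogate. It gives each label $y$ a small cell of the plane, inside which the gradient of the loss depends only on whether $z<y$, $z=y$ or $z>y$. It suffices to treat $\labs$. Indeed, at $\lambda=1/2$ some set of size at most one is always optimal for $\lset$, so the two regrets agree on such sets.

Let $a=1/(3K)\le1/9$. For $u=(t,v)\in\R^2$ and $y\in\Y$, define the affine functions
\[
x_y=t-\frac ya,\qquad w_y=v-4ayt+2y^2,\qquad
f_y=a(1+x_y)-w_y,\qquad g_y=a(1-x_y)-w_y .
\]
Let $H(s)=s^2$ for $|s|\le1$ and $H(s)=2|s|-1$ otherwise, and put $B(x,w)=\frac14[H(x+w)+H(x-w)]$. Then
\[
B(x,w)=\tfrac12(x^2+w^2)\ \text{ if }|x|+|w|\le1,\qquad
B(x,w)=|x|-\tfrac12\ \text{ if }|x|\ge1+|w| .
\]
The surrogate is
\begin{equation}\label{half}
L(u,z)=B(x_z,w_z)+\frac12\sum_{y>z}(f_y)_+^2+\frac12\sum_{y<z}(g_y)_+^2 .
\end{equation}
It is nonnegative, convex and continuously differentiable.

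\smallskip\noindent\emph{The cells.}
Let $T_y$ be the compact set $\{u:|w_y|\le a(1-|x_y|)\}$. For $z\ne y$, write $n=|z-y|\le K-1$. We have
\[
x_z=x_y-\frac{z-y}{a},\qquad w_z=w_y+2n^2-4a(z-y)x_y .
\]
On $T_y$ this gives $n/a-1\le|x_z|\le n/a+1$ and $|w_z-2n^2|\le5an$. Therefore
\[
w_z>n+2a\ge a(1+|x_z|),\qquad 1+|w_z|\le2n^2+2n\le2Kn<|x_z| .
\]
So the cells are disjoint. Moreover, on a neighborhood of $T_y$ and for every $z\ne y$, we have $f_z<0$, $g_z<0$ and $B(x_z,w_z)=|x_z|-\frac12$.

Fix $y$, drop it from the subscripts, and use $(x,w)$ as affine coordinates on the plane. On $T_y$ we have $f,g\ge0$ and $|x|+|w|\le1$, so
\begin{equation}\label{grad}
\nabla L(\cdot,z)=
\begin{cases}
(1+af,\ -f)& z<y,\\
(x,\ w)& z=y,\\
(-1-ag,\ -g)& z>y.
\end{cases}
\end{equation}
Write $q=p_y$, $p_<=\sum_{z<y}p_z$ and $p_>=\sum_{z>y}p_z$. By convexity, a point of $T_y$ minimizes $L(\cdot,p)$ over $\R^2$ exactly when
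\begin{equation}\label{stat}
qx+p_<(1+af)-p_>(1+ag)=0,\qquad qw=p_<f+p_>g .
\end{equation}

\smallskip\noindent\emph{A minimizer in $T_y$ reveals the sign of $2q-1$.}
Define
\[
D=f+g+2afg,\qquad N=x(f-g)+w(2+af+ag).
\]
The inner product of~\eqref{grad} with the vector $(f-g,\ 2+af+ag)$ is $N$ for $z=y$ and $-D$ for every $z\ne y$. At a minimizer in $T_y$, it follows that $q(N+D)=D$. If $D>0$, this forces $N+D>0$. If $D=0$, then $f=g=0$, so $(x,w)=(0,a)$ and $N+D=2a>0$. Hence at every minimizer in $T_y$,
\begin{equation}\label{sign}
D-N=(2q-1)(N+D),\qquad N+D>0 .
\end{equation}

\smallskip\noindent\emph{A majority label places the minimizer in its cell.}
Suppose $q>1/2$. Put $e=p_>-p_<$ and $M=q+a^2(1-q-e^2)$. Since $|e|\le1-q$, we have $M>0$. Substitution shows that the linear system~\eqref{stat} is solved by
\[
x=\frac{e(1+a^2q)}{M},\qquad w=a(1-q-ex).
\]
At this point,
\[
\frac{Mf}{a}=q^2+e(1+e)+a^2q(1-q+e),\qquad
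\frac{Mg}{a}=q^2-e(1-e)+a^2q(1-q-e).
\]
Both are positive, because $q^2>\frac14$, $e^2\pm e\ge-\frac14$ and $|e|\le1-q$. The second equation of~\eqref{stat} then gives $w\ge0$. Thus $0\le w<a(1-|x|)$, so the point lies in the interior of $T_y$ and is a minimizer. It is the only minimizer, since $L(\cdot,p)$ is strictly convex near it.

\smallskip\noindent\emph{The link.}
Let $A_y$ be the compact set of points of $T_y$ at which $D\ge N$. Put $\psi=y$ on $A_y$, and $\psi=\bot$ outside all these sets.

If some $p_y>1/2$, the unique minimizer lies in the interior of $A_y$ by~\eqref{sign}. The surrogate regret has a positive minimum on a small circle around it inside $A_y$. By convexity, the regret is at least that large outside the circle. So~\eqref{cal} holds.

If every $p_y\le1/2$, the suboptimal reports are exactly the labels with $p_y<1/2$. For such a label, $A_y$ contains no minimizer by~\eqref{sign}. The regret is continuous and positive on this compact set, so~\eqref{cal} holds again.
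\end{proof}

The next theorem shows that embeddings cannot achieve these dimensions, even where other polyhedral surrogates do.

\begin{theorem}[Embedding Versus Calibration]\label{embed}
Let $K\ge3$ and $\alpha\le1/2$. Every convex surrogate on $\R^d$ that embeds $\labs$ has $d\ge\log K/\log(1/\alpha)$. Moreover:
\begin{itemize}
\item if $\alpha=1/2$, the embedding dimension of $\labs$ is exactly $\lceil\log_2K\rceil$;
\item and if $\alpha<1/2$, the two-dimensional polyhedral surrogate
\begin{equation}\label{poly}
L\big((t,s),z\big)=\frac12|z-t|+\frac{1-2\alpha}{8}\big[\alpha s+(|z-t|-s)_+\big]
\end{equation}
has a link with $\Reg_{\labs}(\psi(u),p)\le\frac{48}{1-2\alpha}\Reg_L(u,p)$ for all $u$ and $p$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ embed $\labs$. Translate so that $\varphi(\bot)=0$. Write $u_i=\varphi(i)$, and let $P$ be the convex hull of $u_1,\dots,u_K$.

Fix $y\ne z$. Abstaining is optimal for the distribution with mass $\lambda$ on $y$ and $\alpha$ on $z$. Hence $0$ minimizes $\lambda L(\cdot,y)+\alpha L(\cdot,z)$. There is thus a subgradient $\xi$ of $L(\cdot,z)$ at $0$ such that $-(\alpha/\lambda)\xi$ is a subgradient of $L(\cdot,y)$ at $0$. For every label $i$, the subgradient inequalities read
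\[
\langle\xi,u_i\rangle\le\one\{i\ne z\}-\alpha,\qquad
-\frac\alpha\lambda\langle\xi,u_i\rangle\le\one\{i\ne y\}-\alpha .
\]
They imply $-\lambda^2/\alpha\le\langle\xi,\cdot\rangle\le\lambda$ on $P$, as well as $\langle\xi,u_y\rangle\ge\lambda$ and $\langle\xi,u_z\rangle\le-\alpha$.

Consider the copies $P_i=\lambda u_i+\alpha P\subseteq P$. The function $\langle\xi,\cdot\rangle$ is nonnegative on $P_y$, nonpositive on $P_z$, and not constant on $P$. So $P_y\cap P_z$ has zero volume in the affine hull of $P$. If that hull has dimension $d'\le d$, comparing volumes gives $K\alpha^{d'}\le1$. This proves the lower bound.

For $\alpha=1/2$, the binary-encoded surrogate of~\cite{rta} is a polyhedral embedding of $\labs$, after scaling, in dimension $\lceil\log_2K\rceil$~\cite{ffw19}. This matches the lower bound.

For $\alpha<1/2$, the loss~\eqref{poly} is~\eqref{sur} with $k=1$, $\varepsilon=(1-2\alpha)/8$ and $c(s)=\alpha s$. Let $\psi(t,s)=y$ if $|t-y|\le1/4$ and $s\le1/4$, and let $\psi(t,s)=\bot$ if there is no such label. Write $R$ for the surrogate regret. The target regret is given by~\eqref{setreg}, where each sum now has at most one nonzero term.

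Suppose $\psi(t,s)=y$ and $p_y<\lambda$. The convex function $G(t,\cdot)$ has slope $p_y-\lambda<0$ on $(1/4,3/4)$. Since $s\le1/4$, inequality~\eqref{any} with $s'=3/4$ gives $\lambda-p_y\le2R/\varepsilon$.

Suppose $\psi(t,s)\ne y$ and $p_y>\lambda$. Then $G(y,s)-G(y,0)\ge(p_y-\lambda)s_+$. This follows from~\eqref{split} for $s\ge0$, and for $s<0$ the left side equals $-\lambda s>0$. Either $|t-y|>1/4$ or $s>1/4$, so~\eqref{anch} with $s'=0$ gives $p_y-\lambda\le4R/\varepsilon$.

The target regret is therefore at most $6R/\varepsilon=48R/(1-2\alpha)$.
\end{proof}

\subsection{Interpretation of the Dimension Bounds}
At most $\lceil1/\lambda\rceil-1$ labels can have probability above $\lambda$. In its exact cases, Theorem~\ref{main} says that each of them costs two outputs, until estimating the whole distribution becomes cheaper. In~\eqref{sur}, one output names the label and the other gives its uncertainty. For example, if $\alpha=0.3$ and $p_y=0.8$, the minimizer under the quadratic price is $(t,s)=(y,0.2)$, however the remaining mass is spread. Table~\ref{tab} lists some values. If size is priced at $1/K$ per label, the scale used in~\cite{ks}, the theorem gives $K-1$. The saving thus comes from a price per label that is large compared with $1/K$.

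\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Abstention cost $\alpha$ & $0.3$ & $0.5$ & $0.6$ & $0.7$ & $0.9$\\
\midrule
Upper bound from~\cite{ra,rta} & $10$ & $10$ & $999$ & $999$ & $999$\\
$\CC(\labs)$ by Theorem~\ref{main} & $2$ & $2$ & $4$ & $6$ & $18$ to $20$\\
\bottomrule
\end{tabular}
\caption{Number of outputs for $K=1000$ labels.}\label{tab}
\end{table}

The regret bounds~\eqref{regabs}, \eqref{regset} and that of Theorem~\ref{embed} do not depend on $K$. Averaging over inputs and applying Jensen's inequality turns them into excess risk bounds with the same constants. The planar surrogate~\eqref{half} does depend on $K$, and we have proved only that it is calibrated. At $\alpha=1/2$, a bound free of $K$ is available in four dimensions from~\eqref{regabs}.

These results concern the number of outputs of an unrestricted model. Our surrogates place the labels in an arbitrary order, and a restricted model may fit one order more easily than another. We make no claim about sample complexity or empirical accuracy.

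\section{Conclusion}
Training a model to output the size of a prediction set gives consistent convex surrogates for abstention and set prediction whose dimension does not grow with the number of labels. The topological Radon theorem shows that these dimensions are optimal at every cost outside one sequence. In the usual range $\alpha\le1/2$ the answer is two, whereas embeddings need a number of outputs that grows logarithmically with $K$.

We have not determined the exact dimension at $\alpha=1-1/m$ for integers $m\ge3$ and $K\ge2m$, where it lies between $2m-2$ and $2m$. It also remains to find the least dimension of a calibrated polyhedral surrogate at $\alpha=1/2$, and to test whether a learned ordering of the labels makes these losses useful in practice.

\end{document}
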